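# On the price of a deterministic head start in the Shiryaev–Roberts procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2010, Polunchenko and Tartakovsky gave an exponential model in which, for mean times to false alarm below about 2.2, the Shiryaev–Roberts procedure with a deterministic head start is minimax in Pollak's sense and Pollak's randomized version is not. We determine how much of this optimality survives in general. Consider any i.i.d. model whose post-change law is absolutely continuous with respect to the pre-change law. At every false alarm level, the best delay obtainable with a deterministic head start and a constant threshold is at most twice the minimax delay. The factor 2 cannot be lowered. For any prescribed minimax delay greater than 1 and all sufficiently large mean times to false alarm, we construct a three-point model, depending on both, in which Pollak's procedure is exactly minimax and every deterministic head start loses a factor of nearly 2. The same loss occurs for rare Bernoulli events, and a loss of nearly 4/3 occurs with a continuous likelihood ratio.

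## 1. Introduction and preliminaries

Let $X_1,X_2,\dots$ be independent observations with known density $f_\infty$ up to an unknown time $\nu\ge0$ and known density $f_0$ afterward. We write $\mathsf P_\nu$ and $\mathsf E_\nu$ for the corresponding probability and expectation, with $\nu=\infty$ meaning no change. Our only standing assumption is that $f_0$ vanishes wherever $f_\infty$ does. The likelihood ratios $\Lambda_n=f_0(X_n)/f_\infty(X_n)$ then satisfy $\mathsf E_\infty\Lambda_n=1$.

A detection procedure is a stopping time $T\ge1$ for the filtration $\mathcal F_n=\sigma(U,X_1,\dots,X_n)$, where $U$ is an independent randomizing variable. Its average run length (ARL) to false alarm is $\mathsf E_\infty T$. Pollak (1985) measured its delay by
$$
\mathcal J_{\rm P}(T)=\sup_\nu \mathsf E_\nu(T-\nu\mid T>\nu),
$$
where the supremum is over finite $\nu$ with $\mathsf P_\infty(T>\nu)>0$. The minimax delay is
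$$
\mathcal J_{\rm opt}(\gamma)=\inf\{\mathcal J_{\rm P}(T):\mathsf E_\infty T\ge\gamma\}.
$$

For $r\ge0$ and $A>0$, put
$$
R_0^r=r,\qquad R_n^r=(1+R_{n-1}^r)\Lambda_n,\qquad T_A^r=\inf\{n\ge1:R_n^r\ge A\}.
$$
The choice $r=0$ gives the Shiryaev–Roberts (SR) procedure [Shiryaev (1963), Roberts (1966)]. A general head start gives the SR-$r$ procedure of Moustakides, Polunchenko and Tartakovsky (2011). The Shiryaev–Roberts–Pollak (SRP) procedure $T_{\rm srp}(B)$ uses threshold $B$ and draws its starting point from the quasi-stationary distribution $\mathsf Q_B$, the weak limit of $\mathsf P_\infty(R_n^0\in\cdot\mid T_B^0>n)$. For a fixed model satisfying mild conditions, Pollak (1985) showed that its delay is $\mathcal J_{\rm opt}(\gamma)+o(1)$ as $\gamma\to\infty$.

Whether the SRP procedure is always exactly minimax remained unclear for a long time [Yakir (1997), Mei (2006)]. Polunchenko and Tartakovsky (2010) showed that it is not. For a doubling of an exponential rate and $\gamma<2.2188\ldots$, they proved that an SR-$r$ procedure is minimax and that the SRP procedure is strictly worse. At $\gamma=2$ the difference is about 1.3%.

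Other evidence also favors deterministic head starts. In all the numerical examples of Moustakides, Polunchenko and Tartakovsky (2011), a well-chosen head start did at least as well as the SRP procedure. Tartakovsky, Pollak and Polunchenko (2012) proved that, in a fixed regular model, the SR-$r$ procedure is also minimax to within $o(1)$, provided that $r=o(\gamma)$ is chosen so that the worst changepoint is at infinity.

In the other direction, Tajer (2026) characterized $\mathcal J_{\rm opt}(\gamma)$ through an infinite linear program. He also found a Bernoulli model in which it is strictly below the best delay in the constant-threshold generalized SR class. This is the closest earlier result to ours.

We ask how far from minimax the best deterministic head start can be. Define
$$
\mathcal J_{\rm det}(\gamma)=\inf\{\mathcal J_{\rm P}(T_A^r): r\ge0,\ A>0,\ \mathsf E_\infty T_A^r\ge\gamma\},
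$$
so that both $r$ and $A$ may be tuned to the model and to $\gamma$. We prove that
$$
\sup_{f_\infty,\,f_0,\,\gamma}\ \frac{\mathcal J_{\rm det}(\gamma)}{\mathcal J_{\rm opt}(\gamma)}=2. \tag{1}
$$

The upper bound is Theorem 1 in Section 2. The lower bound is Theorem 2 in Section 3, which reverses the example of Polunchenko and Tartakovsky: the SRP procedure is exactly minimax, and every SR-$r$ procedure is almost twice as slow. The likelihood ratio there is discrete. Section 4 shows that the SRP procedure also beats all head starts in some Bernoulli models, by a factor approaching 2, and in some models with a continuous likelihood ratio, by a factor approaching 4/3.

Our models depend on $\gamma$, so they do not conflict with the asymptotic results above. They show that SR-$r$ procedures are not even first-order optimal uniformly over models, however large the ARL is compared with the delay.

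## 2. The main theorem and a lower bound for the minimax delay

Write $\delta_A(x)=\mathsf E_0T_A^x$ and $\phi_A(x)=\mathsf E_\infty T_A^x$. Both functions are nonincreasing in $x$ and nondecreasing in $A$. They are finite, because $\{\Lambda_1\ge1\}$ has positive probability under both laws and $\lceil A\rceil$ consecutive such observations force an alarm. Set
$$
c_A=1+\mathsf E_\infty\int_0^{\Lambda_1\wedge A}\delta_A(y)\,dy,\qquad H_A(x)=\int_A^x\delta_A(y)\,dy .
$$

The following lemma is a Lagrangian form of the lower bound of Polunchenko and Tartakovsky (2010, Lemma 1 and Theorem 1); see also Pollak and Tartakovsky (2009) for $r=0$. The reduction to optimal stopping is standard [cf. Feinberg and Shiryaev (2006)]. We give a direct proof, since we need the explicit multiplier $c_A$ and must allow atoms and randomization.

**Lemma 1.** *Let $A>0$ and $r\ge0$. Every procedure with $\mathsf E_\infty T<\infty$ satisfies*
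$$
r\mathsf E_0T+\sum_{\nu=0}^\infty\mathsf E_\nu(T-\nu)^+\ge c_A\mathsf E_\infty T+H_A(r), \tag{2}
$$
*with equality for $T=T_A^r$. If $r\le A$, then for every $\gamma\ge1$*
$$
\mathcal J_{\rm opt}(\gamma)\ge\frac{c_A\gamma+H_A(r)}{\gamma+r}. \tag{3}
$$

*Proof.* We drop the indices $A$ and $r$. Conditioning on the first observation and changing the measure gives
$$
\delta(y)=1+\mathsf E_\infty\big[\Lambda_1\delta((1+y)\Lambda_1);\,(1+y)\Lambda_1<A\big]. \tag{4}
$$
Let $W=\min(H,0)$. This function is bounded and absolutely continuous, with derivative $\delta(x)\mathbf 1_{\{x<A\}}$ almost everywhere. By (4) and Fubini's theorem,
$$
\mathsf E_\infty W((1+x)\Lambda_1)-\mathsf E_\infty W(\Lambda_1)=\int_0^x(\delta(y)-1)\,dy=H(x)-H(0)-x .
$$
Since $\mathsf E_\infty W(\Lambda_1)=H(0)+c-1$, it follows that
$$
1+x-c=H(x)-\mathsf E_\infty W((1+x)\Lambda_1).
$$
Substitute $x=R_n$, sum over $n<T$ and take expectations:
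$$
\mathsf E_\infty\sum_{n=0}^{T-1}(1+R_n)-c\,\mathsf E_\infty T=H(r)+\mathsf E_\infty\sum_{n=1}^{T-1}H(R_n)^+-\mathsf E_\infty W(R_T).
$$
The right-hand side is at least $H(r)$, with equality for $T=T_A^r$.

Expanding the recursion for $R_n$ and changing the measure term by term, we get
$$
\mathsf E_\infty[1+R_n;\,T>n]=r\mathsf P_0(T>n)+\sum_{\nu=0}^n\mathsf P_\nu(T>n).
$$
The sum of these expressions over $n\ge0$ is the left-hand side of (2). This proves (2) and the case of equality.

Now let $\gamma\le\mathsf E_\infty T\le\infty$ and $\mathcal J_{\rm P}(T)<\infty$. We have $\mathsf E_\nu(T-\nu)^+\le\mathcal J_{\rm P}(T)\mathsf P_\infty(T>\nu)$. Applying (2) to $T\wedge n$ therefore gives
$$
\mathcal J_{\rm P}(T)\ge\frac{ct_n+H(r)}{t_n+r},\qquad t_n=\mathsf E_\infty(T\wedge n).
$$
For $r\le A$ we have $H(r)\le0$, so the ratio is nondecreasing in $t_n$. Letting $n\to\infty$ proves (3). ∎

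**Theorem 1.** *For every $A>0$,*
$$
\mathcal J_{\rm P}(T_A^0)\le c_A\le2\,\frac{\sum_{\nu\ge0}\mathsf E_\nu(T_A^0-\nu)^+}{\mathsf E_\infty T_A^0}\le2\,\mathcal J_{\rm opt}(\mathsf E_\infty T_A^0). \tag{5}
$$
*For every $\gamma>1$, whether or not it is the ARL of an SR procedure,*
$$
\mathcal J_{\rm det}(\gamma)\le\inf\{\mathcal J_{\rm P}(T_A^0):\mathsf E_\infty T_A^0\ge\gamma\}\le2\,\mathcal J_{\rm opt}(\gamma). \tag{6}
$$

*Proof.* Since $\delta_A$ is nonincreasing, $\mathcal J_{\rm P}(T_A^0)=\delta_A(0)$. For the same reason, and by (4),
$$
c_A\ge1+\mathsf E_\infty[\Lambda_1\delta_A(\Lambda_1);\,\Lambda_1<A]=\delta_A(0).
$$
This is the first inequality in (5).

Let $\psi=\sum_\nu\mathsf E_\nu(T_A^0-\nu)^+$ and $D=\int_0^A\delta_A(y)\,dy$. The case of equality in Lemma 1 reads
$$
c_A\phi_A(0)=\psi+D. \tag{7}
$$
Together with (3) for $r=0$, this gives the last inequality in (5). For the middle one, it suffices by (7) to show that $D\le\psi$.

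By the Markov property, $\psi=\int\delta_A\,dG$, where
$$
G(\cdot)=\mathsf E_\infty\sum_{n=0}^{T_A^0-1}\mathbf 1\{R_n^0\in\cdot\}.
$$
The process $R_n^0-n$ is a $\mathsf P_\infty$-martingale. Optional stopping and Fatou's lemma give the familiar bound $\mathsf E_\infty T_x^0\ge x$. For $0<x\le A$, the statistic stays in $[0,x)$ before time $T_x^0\le T_A^0$. Hence
$$
G[0,x)\ge\mathsf E_\infty T_x^0\ge x .
$$
Each set $\{y\in[0,A):\delta_A(y)>t\}$ is empty or is an interval containing $0$. Its $G$-measure is therefore at least its length. Integration over $t\ge0$ yields $\psi\ge D$ and proves (5).

For (6), we first check that $A\mapsto c_A$ is continuous at each $A_0>0$. Under $\mathsf P_0$, the map $y\mapsto R_n^y$ is almost surely strictly increasing. Thus, for all but countably many $y$, we have $\mathsf P_0(R_n^y=A_0)=0$ for every $n$. For such $y$, $T_A^y\to T_{A_0}^y$ almost surely as $A\to A_0$. Two applications of dominated convergence give $\delta_A(y)\to\delta_{A_0}(y)$ and $c_A\to c_{A_0}$.

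Take $A_0=\inf\{A:\phi_A(0)\ge\gamma\}$, which is at most $\gamma$. Every threshold above $A_0$ satisfies the ARL constraint. If $A_0=0$, the infimum in (6) equals 1, because $c_A\le1+A\delta_A(0)\to1$ as $A\downarrow0$. Then (6) is trivial. If $A_0>0$, then by (5) that infimum is at most
$$
\lim_{A\downarrow A_0}c_A=\lim_{A\uparrow A_0}c_A\le2\mathcal J_{\rm opt}(\gamma),
$$
since $\phi_A(0)<\gamma$ for $A<A_0$. ∎

Theorem 1 does not use a head start at all. We show next that optimizing the head start does not improve its constant.

## 3. An example

Fix $q\in(0,1)$ and $\alpha\in(0,1/10]$. For large $\gamma$, put
$$
p=\frac1{(1-\alpha)\gamma},\qquad b=\frac{\alpha^2}{1-\alpha},\qquad\beta=bp,\qquad s=p+\beta .
$$
Each observation takes one of three values, which we call *quiet*, *event* and *reset*.

| | quiet | event | reset |
|---|---|---|---|
| $f_\infty$ | $1-s$ | $p$ | $\beta$ |
| $f_0$ | $1-q$ | $q$ | $0$ |
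| $\Lambda$ | $a=\dfrac{1-q}{1-s}$ | $L=\dfrac qp$ | $0$ |

Define
$$
x_*=\frac a{1-a},\qquad A_*=L(1+x_*),\qquad N=\lceil1/p\rceil .
$$
A quiet observation moves the statistic from $x$ to $x_*+a(x-x_*)$. We take $\gamma$ so large that
$$
p\le\tfrac1{10},\qquad a<1,\qquad L\ge1+x_*,\qquad a^NA_*\le\tfrac12,\qquad(1-q)^{\alpha(1-\alpha)/p}\le6\alpha. \tag{8}
$$
These conditions hold for all sufficiently large $\gamma$, because $a\to1-q$ and $A_*\sim1/p$.

**Theorem 2.** *In the three-point model, assume (8). Then $\mathsf Q_{A_*}$ exists, $\mathsf E_\infty T_{\rm srp}(A_*)=\gamma$, and the SRP procedure is exactly minimax:*
$$
\mathcal J_{\rm P}(T_{\rm srp}(A_*))=\mathcal J_{\rm opt}(\gamma)=\frac{1+\alpha}q. \tag{9}
$$
*On the other hand,*
$$
\mathcal J_{\rm det}(\gamma)\ge\frac{2-6\alpha}q. \tag{10}
$$

The mechanism is as follows. To reach ARL $\gamma$, a procedure must sometimes let the first event pass. The SRP procedure does so with the same small probability at every changepoint. A deterministic head start does so almost surely at some changepoint, and then needs two events in place of one.

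*Proof.* We begin with the SRP procedure. Call a state in $[0,x_*)$ *unarmed* and a state in $[x_*,A_*)$ *armed*. With threshold $A_*$:

- a quiet observation preserves the type of the state;
- a reset leads to the unarmed state $0$;
- an event raises the alarm from an armed state, and takes an unarmed state into $[L,A_*)$, which is armed.

Under $\mathsf P_\infty$, the type is therefore a killed Markov chain with matrix
$$
\begin{pmatrix}1-p&p\\ \beta&1-s\end{pmatrix},
$$
where the unarmed type is listed first. Since $(1-\alpha)\beta=\alpha^2p$, the vector $(\alpha,1-\alpha)$ is its left Perron eigenvector. The eigenvalue is $\lambda=1-p(1-\alpha)=1-1/\gamma$. In particular, $\rho_n=\mathsf P_\infty(T_{A_*}^0>n)\sim C\lambda^n$ for some $C>0$.

To see that $\mathsf Q_{A_*}$ exists, let
$$
\kappa_k(\cdot)=\mathsf P_\infty(R_k^0\in\cdot\,,\ T_{A_*}^0>k,\ \text{no reset up to time }k).
$$
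Such paths contain at most one event, so $\kappa_k$ has mass at most $(1-s)^k+kp(1-s)^{k-1}$. Decomposing at the last reset gives
$$
\mathsf P_\infty(R_n^0\in\cdot\,,\ T_{A_*}^0>n)=\kappa_n+\beta\sum_{k=0}^{n-1}\rho_{n-k-1}\kappa_k .
$$
Divide by $\rho_n$. As $\lambda>1-s$, the result converges in total variation to $\beta\sum_k\lambda^{-k-1}\kappa_k$. By the Perron–Frobenius theorem, this limit gives the unarmed states mass $\alpha$.

It follows that $T_{\rm srp}(A_*)$ is geometric under $\mathsf P_\infty$ with mean $\gamma$. Given survival to any time $\nu$, its state is unarmed with probability $\alpha$. There are no resets after the change, so
$$
\delta_{A_*}=2/q\ \text{ on }[0,x_*),\qquad\delta_{A_*}=1/q\ \text{ on }[x_*,A_*).
$$
Thus $\mathcal J_{\rm P}(T_{\rm srp}(A_*))=(1+\alpha)/q$.

Next we apply (3) with $A=A_*$ and $r=x_*$. Since $a<x_*<L<A_*$,
$$
c_{A_*}=1+(1-s)\frac{2a}q+p\,\frac{L+x_*}q=\frac{2+px_*}q,\qquad H_{A_*}(x_*)=-\frac{A_*-x_*}q .
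$$
The identity $x_*(q-s)=1-q$ gives $pA_*=1+sx_*$, that is, $A_*-x_*=(1-\alpha)\gamma+bx_*$. Also $p\gamma-b=1+\alpha$. Hence
$$
q\,[c_{A_*}\gamma+H_{A_*}(x_*)]=(1+\alpha)\gamma+(p\gamma-b)x_*=(1+\alpha)(\gamma+x_*).
$$
So (3) yields $\mathcal J_{\rm opt}(\gamma)\ge(1+\alpha)/q$, which proves (9).

We turn to (10). Let $T=T_A^r$ satisfy $\mathsf E_\infty T\ge\gamma$, and put $\theta=A/L-1$. An event raises the alarm exactly when the preceding state is at least $\theta$. Let $\tau$ be the time of the first observation that is not quiet. For $n<\tau$, the statistic equals
$$
x_n=x_*+a^n(r-x_*).
$$

*Case 1: $A\le A_*$.* Here $\theta\le x_*$. The indices with $x_n<\theta$ are therefore those with $0\le n<k$, for some $0\le k\le\infty$.

Let $\mu$ be the value of $\phi_{A_*}$ on armed states. Its value on unarmed states is $1/p+\mu$, and
$$
\mu=\frac1s+\frac\beta s\Big(\frac1p+\mu\Big),\qquad\text{so}\qquad\mu=\frac{1+b}p .
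$$
The procedure $T$ can survive an event at time $\tau$ only if $\tau\le k$. The probability of an event at such a $\tau$ is at most $pk$, and the resulting state is at least $x_*$. Since $\phi_A\le\phi_{A_*}$,
$$
\gamma\le\mathsf E_\infty T\le\frac1s+\frac\beta s\Big(\frac1p+\mu\Big)+pk\mu=\mu(1+pk). \tag{11}
$$
Now $\gamma/\mu=1/(1-\alpha+\alpha^2)\ge1+\alpha(1-\alpha)$. Thus $k\ge\alpha(1-\alpha)/p$.

In particular $k\ge1$, so $0\le r<\theta<A$ and $A>L>x_*$. Consequently no quiet observation raises the alarm. Under $\mathsf P_0$, neither does a first event occurring by time $k$. Therefore
$$
\mathsf E_0T\ge\frac{2-(1-q)^k}q, \tag{12}
$$
which is at least $(2-6\alpha)/q$ by (8).

*Case 2: $A>A_*$.* Here $x_*<\theta<A$. A quiet observation maps each of $[0,\theta)$ and $[0,A)$ into itself, so
$$
\delta_A\ge2/q\ \text{ on }[0,\theta),\qquad\delta_A\ge1/q\ \text{ on }[0,A). \tag{13}
$$
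Let $m=\min\{n\ge0:x_n<\theta\}$, which is finite. If $m=0$, then $\mathsf E_0T\ge2/q$. If $x_1\ge A$, only a reset survives the first step, and the conditional delay at $\nu=1$ is at least $2/q$. We may therefore assume that $m\ge1$ and $x_1<A$.

Put $z=(1-s)^m$. An event at time $\tau\le m$ raises the alarm, so there are only two ways to survive to time $m$. Either all $m$ observations are quiet, which has probability $z$ and leaves the state below $\theta$, or observation $\tau$ is a reset, which has probability $\beta/s\le b$. By (13),
$$
\mathsf E_m(T-m\mid T>m)\ge\frac1q\Big(1+\frac z{z+b}\Big)\ge\frac{2-b/z}q. \tag{14}
$$
If $z\ge\alpha/5$, then $b/z\le5\alpha/(1-\alpha)<6\alpha$, as required. It remains to show that $z<\alpha/5$ violates the ARL constraint.

Suppose that $z<\alpha/5\le1/50$. From $p\le1/10$ and $b\le1/90$ we get
$$
(1-s)^{2N}\ge e^{-2Ns/(1-s)}>e^{-2.5}>1/50 .
$$
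Hence $m>2N$. With $d=\theta-x_*$, this implies
$$
d\le x_{2N}-x_*=a^{2N-1}(x_1-x_*)<a^{2N-1}A=a^{2N-1}(A_*+Ld).
$$
By (8), $a^{2N-1}L\le1/2$, and so
$$
d<2a^{2N-1}A_*\le a^{N-1}\le a^{N-1}(L-x_*).
$$
Thus an event followed by at most $N-1$ quiet observations always leaves the statistic above $\theta$.

Split the observations after the first event into blocks, each ending at the next event. Under $\mathsf P_\infty$ these blocks are i.i.d. with mean length $1/p$. A block of length at most $N$ with no reset forces an alarm. Such a block has probability
$$
\frac ps\,[1-(1-s)^N]\ge\frac{1-e^{-1}}{1+b}>\frac12 .
$$
Wald's identity now gives $\phi_A(0)\le3/p$.

Finally, $\mathsf P_\infty(T>\tau)\le b+z$ and $b\le\alpha/9$. Therefore
$$
p\,\mathsf E_\infty T\le\frac ps+3(b+z)\le1+\frac\alpha3+\frac{3\alpha}5<1+\alpha<p\gamma .
$$
This contradiction proves (10). ∎

Given any $J>1$, take $\alpha$ small and $q=(1+\alpha)/J$. For all large $\gamma$, Theorem 2 provides a model with $\mathcal J_{\rm opt}(\gamma)=J$ and
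$$
\mathcal J_{\rm det}(\gamma)\ge\frac{2-6\alpha}{1+\alpha}\,J .
$$
Together with Theorem 1, this proves (1).

As an illustration, (8) holds for $q=0.1$, $\alpha=0.01$ and $\gamma=10^4$. The SRP procedure then has delay $10.1$, which is the exact minimax value. Every SR-$r$ procedure with ARL at least $10^4$ has delay at least $19.4$.

**Remark.** The advantage does not require an external randomizer. Replace the three values by uniform distributions on $[0,1)$, $[1,2)$ and $[2,3)$. This leaves the law of the likelihood ratio, and hence Theorem 2, unchanged. The fractional part of $X_1$ can now generate the SRP starting point, so a nonrandomized procedure attains (9).

## 4. A second example

We now remove the resets, which makes the two laws equivalent, and allow the likelihood ratio to be continuous. Let $X_n=(Y_n,\xi_n)$ have independent components.

The variable $Y_n$ is Bernoulli, with success probability $p$ before the change and $q$ after it. A success is called an event and a failure is called quiet. For $0<\eta\le1/2$, the variable $\xi_n$ lies in $[1-\eta,1+\eta]$, with density $1/(2\eta)$ before the change and $x/(2\eta)$ after it. For $\eta=0$ we set $\xi_n=1$, which gives the ordinary Bernoulli model.

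We keep the notation $a,L,x_*,A_*$ of Section 3, with $\beta=b=0$ and $s=p$. Then $\Lambda_n=a\xi_n$ for a quiet observation and $\Lambda_n=L\xi_n$ for an event. For $\eta>0$, the likelihood ratio has a bounded density.

**Theorem 3.** *Fix $q\in(1/2,1)$ and $\alpha\in(0,1)$. For every sufficiently small $p$, there are $B>0$ and $\eta_0>0$ such that $\mathsf Q_B$ exists for $0\le\eta\le\eta_0$. The quantities $\gamma=\mathsf E_\infty T_{\rm srp}(B)$ and $\mathcal J_{\rm P}(T_{\rm srp}(B))$ do not depend on $\eta$ in this range, and as $p\to0$,*
$$
p\gamma\to\frac1{1-\alpha},\qquad\mathcal J_{\rm P}(T_{\rm srp}(B))\to\frac{1+\alpha}q. \tag{15}
$$
*Moreover:*

*(i) if $\eta=0$, then $\mathcal J_{\rm det}(\gamma)\ge[2-(1-q)^{\gamma-1/p}]/q$, and this bound tends to $2/q$;*

*(ii) if $\alpha>1/2$ and $0<\eta\le\eta_0$, then $\mathcal J_{\rm det}(\gamma)\ge(2-p)/q$.*

*Proof.* Take $p$ so small that $a\le1/2$ and $L>3$. Consider a run of quiet observations, with $R_n=a\xi_n(1+R_{n-1})$, and compare it with $x_n=a(1+x_{n-1})$. We have $|R_n-x_n|\le\frac34|R_{n-1}-x_{n-1}|+\eta x_n$. Hence, for all $n$,
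$$
|R_n-x_n|\le|R_0-x_0|+4\eta\max(x_0,x_*). \tag{16}
$$

We first construct the SRP procedure. Choose $\sigma$ with $(1-q)/q<\sigma<1$, and put
$$
t=\frac{\log(1/\alpha)}\alpha,\qquad w=\lceil t/p\rceil,\qquad d=\sigma a^{w-1}L,\qquad B=L(1+x_*+d).
$$
As $p\to0$, we have $d\to0$ and $a(1+x_*)=x_*\to(1-q)/q$. So, for small $p$,
$$
a^w(B-x_*)<d<a^{w-1}(L-x_*). \tag{17}
$$

Let $\eta=0$ and start from zero. Neither a quiet observation nor the first event raises the alarm. Every event that does not raise it leaves the statistic in $[L,B)$. By (17), the next event raises the alarm exactly when it comes within $w$ steps. All these comparisons with $B$ hold with a uniform positive margin. By (16), they persist for small $\eta$.

Define the *age* as the number of quiet observations since the last event, capped at $w$. Before the first event, set it equal to $w$. An event raises the alarm exactly when the age is less than $w$. The age is a killed Markov chain on $\{0,\dots,w\}$ with a primitive transition matrix.

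Given $T_B^0>n$, the joint law of the age and the last $k$ values of $Y$ converges for each $k$, by the Perron–Frobenius theorem. The $\xi$'s are unaffected by this conditioning. Events on a surviving path are more than $w$ steps apart. Resetting the statistic to zero at time $n-k$ would therefore change $R_n^0$ by at most
$$
B\,(3/4)^k(2L)^{1+k/w}.
$$
For small $p$, this tends to zero as $k\to\infty$. Hence the age and the statistic have a joint conditional weak limit, and $\mathsf Q_B$ exists. Because the margins are uniform, a limiting state with age $j$ leads to the same future decisions as any attainable state with age $j$.

Let $(\pi_0,\dots,\pi_w)$ be the limiting law of the age, and put $u=\pi_w$. The eigenvector equations give
$$
\lambda=1-p(1-u),\qquad\pi_j=\frac{pu}\lambda\Big(\frac{1-p}\lambda\Big)^j,\quad0\le j<w .
$$
Summing over $j$ yields $u=[1+pu/(1-p)]^{-w}$. Every limit point of $u$ as $p\to0$ thus solves $u=e^{-tu}$, whose only solution is $\alpha$. Since $\gamma=1/[p(1-u)]$, the first limit in (15) follows.

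The conditional delay of the SRP procedure is the same at all changepoints. Under $\mathsf P_0$, the first event fails to raise the alarm with probability
$$
u+\sum_{j<w}\pi_j(1-q)^{w-j}=u+O(p).
$$
Each later event raises it with probability $1-(1-q)^w\to1$. Wald's identity gives the second limit in (15).

*Proof of (i).* We use the two cases in the proof of Theorem 2, now with $\beta=b=0$. If $A\le A_*$, then (11) with $\mu=1/p$ gives $k\ge\gamma-1/p$, and (12) gives the assertion. If $A>A_*$, then $x_1\ge A$ is impossible, since it would make $T=1$. So (13) and (14) give $\mathcal J_{\rm P}(T)\ge2/q$. Finally, $\gamma-1/p\to\infty$ by (15).

*Proof of (ii).* Fix $p$ so small that $p\gamma>2$. All further restrictions on $\eta$ will be independent of $r$ and $A$. Let $T=T_A^r$ satisfy $\mathsf E_\infty T\ge\gamma$.

Choose an integer $v$ with $1+[1-(1-p)^v]^{-1}<p\gamma$, and put $h=La^v(L-x_*)/2$. When $\eta=0$, two consecutive events at most $v$ steps apart take the statistic to at least $A_*+2h$. For small $\eta$, they take it to at least $A_*+h$. If $A\le A_*+h$, Wald's identity would therefore give $\mathsf E_\infty T<\gamma$. Hence $A>A_*+h$.

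Let $x_n=x_*+a^n(r-x_*)$ as before, and put
$$
z_n=\frac{L(1+x_n)}A,\qquad\epsilon=\frac{(1-a)h}{2(A_*+h)} .
$$
Then
$$
z_{n+1}=az_n+(1-a)\frac{A_*}A\le az_n+1-a-2\epsilon .
$$
Let $m$ be the first index with $z_m\le1+\epsilon$. It is finite, and $z_n\le1-\epsilon$ for every $n>m$.

Since $\mathsf P_\infty(T>1)>0$, we have $a(1-\eta)(1+r)<A$. Consequently $z_n\le\max(z_0,1)\le2L/a$ for all $n$. If the first event occurs at time $n+1$, then (16) gives
$$
\Big|\frac{R_{n+1}^r}A-z_n\Big|\le\frac{14\eta L}a<\epsilon
$$
for small $\eta$. Such an event raises the alarm if $n<m$ and does not if $n>m$. No quiet observation raises the alarm after time 1, because $\frac34(1+A)<A$.

Replacing an event by a quiet observation with the same $\xi$ lowers the statistic. It follows that $\mathsf P_\infty(T>m+1)>0$ and that
$$
\mathsf P_\infty(Y_{m+1}=0\mid T>m+1)\ge1-p .
$$
On $\{T>m+1\}$, the first $m$ observations are necessarily quiet. If observation $m+1$ is quiet too, at least two further events are needed for an alarm. In any case, at least one is needed. The conditional delay at $\nu=m+1$ is therefore at least $(2-p)/q$. ∎

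Letting $p\to0$ and then $\alpha\downarrow0$ in (i) shows that the supremum in (1) is still 2 over Bernoulli models alone. Letting $\alpha\downarrow1/2$ in (ii) shows that it is at least $4/3$ over models with a continuous likelihood ratio. In both cases, the better procedure is Pollak's.

**Remark.** For continuous likelihood ratios, Theorems 1 and 3 place the best constant in $[4/3,\,2]$. We have not determined its value.
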